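\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx,array}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\overline{a}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\Xall}{\Xi_{\mathrm{all}}}
\newcolumntype{L}{>{\raggedright\arraybackslash}X}
\allowdisplaybreaks

\title{\bf Efficient mediation analysis across all counterfactual worlds with many competing events}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a mediator and $J$ competing event types, the pathways of a treatment effect are described by cumulative incidence curves in $2^{J+1}$ counterfactual worlds. Deng, Gilbert, Fong and Zhang recently showed that one such curve can be estimated efficiently when $J$ is fixed. We show that their estimator is efficient simultaneously over all worlds, all groups of endpoints and all times, with $J$ growing almost as fast as the sample size $n$. For competing types of comparable frequency we require $J=o(n)$, and beyond this range no estimator is uniformly consistent. We obtain a Gaussian approximation for the whole process, a matching local minimax bound with the exact constant, and bootstrap bands whose width is arbitrarily close to the smallest possible. It suffices to estimate each hazard at the usual quarter rate in its own expected number of events. For arbitrary type frequencies $p_j$, finite or infinite in number, the minimax risk is of order $\sum_j\min\{p_j,(p_j/n)^{1/2}\}$ plus the squared nuisance error.
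\end{abstract}

\section{Introduction}
\subsection{Mediation analysis with many event types; applications}

A treatment can change the risk of an endpoint through a mediator, through the hazard of the endpoint itself, or through the competing events that remove people from risk. \citet{deng2026} separate these pathways using a counterfactual cumulative incidence function (CIF) $F_k^{\ba}(t)$, where $\ba=(a_0,\ldots,a_J)$. This is the risk of a type-$k$ first event in a world where the mediator is generated under treatment $a_0$ and events of type $j$ under treatment $a_j$. Each of their effects compares two worlds. There are $2^{J+1}$ worlds, and the decomposition depends on the order in which the coordinates of $\ba$ are switched.

In prevention trials, $J$ reflects how finely infections are classified. In their analysis of the Antibody Mediated Prevention trials \citep{corey2021}, \citet{deng2026} divide HIV-1 strains into two classes by a threshold on neutralization sensitivity. Strains can also be classified by lineage or by genetic distance \citep{gilbert2008}. There are then many types, each observed a modest number of times, and the groupings of interest are often suggested by the data. Inference that remains valid after such choices should cover all worlds at once. This raises two questions: how many types can be accommodated, and what is the best attainable precision?

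\subsection{Inference for many counterfactual curves}

The closest result is Theorem 5 of \citet{deng2026}. For fixed $J$, $k$ and $\ba$, it states that a cross-fitted estimator \citep{chernozhukov2018} of $F_k^{\ba}(\cdot)$ is asymptotically Gaussian and efficient when the nuisance estimators converge at rate $o_P(n^{-1/4})$. Related work on separable effects \citep{stensrud2022,martinussen2023,breum2024}, finer decompositions \citep{valtanen2026} and counterfactual survival curves \citep{westling2024} also has a fixed number of event types.

General methods for many parameters \citep{cck2013,belloni2018} give asymptotically exact coverage when the logarithm of the number of parameters is a small power of $n$. For $2^{J+1}$ parameters, the bound of \citet{cckk2022} is informative when $J=o(n^{1/5})$. The couplings of \citet{cck2014} reach further on a coarser scale, for the supremum of an empirical process. These approximation results do not say whether a different estimator could do better in growing dimension.

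Optimality is understood for a multinomial distribution, which corresponds to one arm without covariates, mediator or censoring. There the exact minimax constant under $\ell_1$ loss is known \citep{han2015,kamath2015}, as is the order of the empirical error for arbitrary frequencies \citep{berend2013}. The Borisov--Durst theorem gives a uniform central limit theorem exactly when $\sum_j\sqrt{p_j}<\infty$ \citep{dudley2014}. These results suggest our rates. They do not give the efficiency bound here, because the CIF is nonlinear in the hazards, the loss does not split over types, and every type has its own unknown hazard function.

\subsection{Our contribution}

First, we strengthen Theorem 5 of \citet{deng2026} from one world and fixed $J$ to all worlds and growing $J$. We prove a uniform linear expansion (Theorem~\ref{thm:exp}) and a Gaussian and bootstrap approximation (Theorem~\ref{thm:gauss}). We then show that no estimator improves on the Gaussian limit, even by a constant factor (Theorem~\ref{thm:eff}). The main step is to show that, to any given accuracy, all the influence functions use the same finite list of integrands for every event type. The length of this list does not depend on $J$. Since the likelihood factors over types, the efficiency bound can then be proved one type at a time.

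Second, we determine the minimax rate for arbitrary frequencies (Theorem~\ref{thm:rate}). This shows that neither the range $J=o(n)$ nor the nuisance condition can be relaxed in general. We also show that structured families of worlds, such as a decomposition in a prespecified order, admit root-$n$ inference for any $J$ (Theorem~\ref{thm:vc}). All proofs are in the Supplementary Material.

\section{The family of counterfactual risks}
\subsection{Notation}

We observe $n$ independent copies of $O=(Z,T,\Delta)\sim P$. Here $Z=(A,W)$ and $W=(M,X)$ consist of a binary treatment $A$, a mediator $M$ and baseline covariates $X$. Follow-up is rescaled to $[0,1]$, $T$ is the observed time, and $\Delta\in\{0,1,\ldots,J\}$ is the event type. The value $\Delta=0$ denotes censoring or the end of follow-up. We take $J$ finite until Section~\ref{sec:ext}.

Let $\lambda_j(s;z)$ be the type-$j$ hazard, with $j=0$ for censoring before time 1, and let $\Lambda_j(s;z)$ be its integral. For a set $B$ of types, write $\lambda_B=\sum_{j\in B}\lambda_j$ and $\Lambda_B=\sum_{j\in B}\Lambda_j$. Put $N_j(s)=I(T\le s,\Delta=j)$ and $\wt N_j(s)=N_j(s)-\Lambda_j(s\wedge T;Z)$. Let $\pi(a;x)$ be the propensity score and $f(m;a,x)$ the conditional mediator density, and define
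\[
\omega_{a_0}(a,w)=\frac{f(m;a_0,x)}{\pi(a;x)f(m;a,x)},\qquad
g_{a_0}(s,z)=\omega_{a_0}(z)\exp\Big\{\sum_{j=0}^J\Lambda_j(s;z)\Big\}.
\]

An index $\xi=(t,D,\ba)$ consists of a time $t\in[0,1]$, a set of endpoints $D\subseteq\{1,\ldots,J\}$ and a world $\ba\in\{0,1\}^{J+1}$. Define
\begin{gather*}
S_{\ba}(s,w)=\exp\Big\{-\sum_{j=1}^J\Lambda_j(s;a_j,w)\Big\},\qquad
\mu_\xi(s,w)=\sum_{k\in D}\int_{s\wedge t}^tS_{\ba}(u,w)\lambda_k(u;a_k,w)\,du,\\
\eta_\xi(x)=E\{\mu_\xi(0,W)\mid A=a_0,X=x\},\qquad F_\xi=E\{\eta_\xi(X)\}.
\end{gather*}
For $D=\{k\}$, $F_\xi$ is the functional $F_k^{\ba}(t)$ of \citet{deng2026}, who discuss its interpretation under the natural, interventional and separable effects frameworks. Our results concern the functional and apply under any of these interpretations.

Let $\Xall$ be the set of all indices. Let $\Xi_1$ be the subset with $t=1$ and $D=\{1\}$, in which only the world varies. Throughout, $\Xi\subseteq\Xall$ is an arbitrary nonrandom family, $\|\cdot\|$ is the supremum norm on $\ell^\infty(\Xi)$, and $\|\cdot\|_2$ is the $L_2(P)$ norm. Every mediation, direct or competing effect, for any grouping and ordering of the types, is a difference of two coordinates of $(F_\xi:\xi\in\Xall)$.

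\subsection{Event frequencies}

Let $p=(p_1,\ldots,p_J)$ be a probability vector with positive entries. The quantities $J$, $p$, $P$ and $\Xi$ may change with $n$, while the constant $C_0\ge3$ below does not. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $C_0$.

\begin{assumption}[Observed-data law]\label{ass:law}
(i) Positivity: $C_0^{-1}\le\omega_{a_0}\le C_0$ for $a_0=0,1$. (ii) Bounded total hazard: $\sum_{j=0}^J\lambda_j\le C_0$. (iii) Frequencies: $\Lambda_j(1;z)\le C_0p_j$ for all $z$, and $P(\Delta=j)\ge p_j/C_0$, for each $j\ge1$.
\end{assumption}

Assumption~\ref{ass:law}(iii) says that $p_j$ is the frequency of type $j$ up to a constant, and that covariates raise its risk by at most a bounded factor. It allows a type to be confined to a short period of time. For a fixed law in which every type occurs, it follows from (ii) with a larger $C_0$.

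Three summaries of the frequencies appear in the results:
\[
\nu=\sum_{j=1}^J\sqrt{p_j},\qquad \rho_n=\frac{\nu}{\sqrt n},\qquad \kappa_n=\frac1J\sum_{j=1}^J\sqrt{np_j}.
\]
The number $\nu^2\in[1,J]$ is an effective number of types, and $\rho_n$ is the scale of the simultaneous error. Our growth condition is $\kappa_n\to\infty$. It implies $J=o(n)$, because $\rho_n\le(J/n)^{1/2}\le1/\kappa_n$. If a fixed fraction of the types have frequency of order $1/J$, then $\rho_n\asymp(J/n)^{1/2}$ and the growth condition is equivalent to $J=o(n)$.

\section{Efficient estimation and inference}
\subsection{The estimator and its uniform expansion}

Summing Lemma 1 of \citet{deng2026} over $k\in D$ and exchanging the order of integration gives the efficient influence function $\varphi_\xi=\phi_\xi-F_\xi$, where
\begin{align}
\phi_\xi&=b_\xi(Z)+\sum_{j=1}^JI(A=a_j)\int_0^1g_{a_0}(s,Z)\big\{I(j\in D,s\le t)S_{\ba}(s,W)-\mu_\xi(s,W)\big\}\,d\wt N_j(s),\label{eq:eif}\\
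b_\xi(Z)&=\eta_\xi(X)+\frac{I(A=a_0)}{\pi(a_0;X)}\{\mu_\xi(0,W)-\eta_\xi(X)\}.\nonumber
\end{align}
Split the sample into two halves. On one half, fit hazards $\wh\lambda_j$, weights $\wh\omega_{a_0}$ with $\wh\omega_{a_0}(a_0,w)=1/\wh\pi(a_0;x)$, and a conditional law for the mediator. Obtain $\wh S_{\ba}$, $\wh\mu_\xi$ and $\wh g_{a_0}$ by substitution, and $\wh\eta_\xi$ by integrating $\wh\mu_\xi(0,\cdot)$ against the fitted mediator law. Evaluate the resulting $\wh\phi_\xi$ on the other half and exchange the halves. The estimator is $\wh F_\xi=n^{-1}\sum_i\wh\phi_\xi(O_i)$. The same fits serve all worlds.

\begin{assumption}[Fitted nuisance functions]\label{ass:fit}
(i) $0\le\wh\omega_{a_0}\le C_0$, $\wh\lambda_j\ge0$ and $\sum_{j=0}^J\wh\lambda_j\le C_0$. (ii) For $j\ge1$, $\wh p_j=\sup_z\wh\Lambda_j(1;z)$ satisfies $E\wh p_j\le C_0p_j$.
\end{assumption}

Both parts can be enforced by truncation. For (ii), one can cap each fitted cumulative hazard at a fixed multiple of the frequency of that type in the training half.

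Let $B_a=\{j\ge1:a_j=a\}$ and $\overline\eta_\xi(x)=\int\wh\mu_\xi(0,m,x)f(m;a_0,x)\,dm$. We measure the nuisance error at $\xi$ by
\[
\wh\epsilon_\xi=\|\wh\omega_{a_0}-\omega_{a_0}\|_2+\|\wh\eta_\xi-\overline\eta_\xi\|_2+\max_B\Big\|\int_0^1|\wh\lambda_B-\lambda_B|(s;Z)\,ds\Big\|_2,
\]
where $B$ ranges over the five sets $B_0$, $B_1$, $D\cap B_0$, $D\cap B_1$ and $\{0,\ldots,J\}$. Let $\wh\epsilon$ be the supremum of $\wh\epsilon_\xi$ over $\xi\in\Xi$ and the two halves, and put $\epsilon^2=E\wh\epsilon^{\,2}$. Theorem 5 of \citet{deng2026} does not specify a norm in time. We use the total variation of the cumulative hazard, so step-function fits should first be smoothed; see \citet{ying2023} for the role of this norm.

\begin{theorem}[Uniform expansion]\label{thm:exp}
Under Assumptions \ref{ass:law} and \ref{ass:fit}, the remainder $R=\wh F-F-\Pn\varphi$ satisfies
\[
E\|R\|\le C\Big[\epsilon^2+\rho_n\big\{\epsilon^{1/2}+(J/n)^{1/8}\big\}\Big].
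\]
If $J=o(n)$ and $\wh\epsilon^{\,2}=o_P(\rho_n)$, then $\|R\|=o_P(\rho_n)$.
\end{theorem}

\begin{remark}[The quarter rate suffices]
For fixed $J$, the condition $\wh\epsilon^{\,2}=o_P(\rho_n)$ is the usual $o_P(n^{-1/4})$ rate. For growing $J$, suppose that the weights, the mediator regression and the censoring hazard have that rate, and that
\[
E\Big\|\int_0^1|\wh\lambda_j-\lambda_j|\,ds\Big\|_2\le p_j\,(np_j)^{-1/4}\psi(np_j),\qquad j\ge1,
\]
for a bounded function $\psi$ that vanishes at infinity. Thus each hazard has the quarter rate, in relative terms, in its own expected number of events. By Cauchy--Schwarz, these errors sum to at most $n^{-1/4}\{\sum_j\sqrt{p_j}\,\psi^2(np_j)\}^{1/2}$. Types with $np_j\le L$ contribute at most $\nu\sqrt L/\kappa_n$ to $\nu$. Hence the sum is $o(\rho_n^{1/2})$, and the condition holds, whenever $\kappa_n\to\infty$.
\end{remark}

\subsection{Gaussian approximation}

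Let $\G=(\G_\xi)$ be the centered Gaussian process with covariance $E(\varphi_\xi\varphi_{\xi'})$. Lemma~\ref{lem:size} confirms that $\rho_n$ is the right scale, even when the endpoint and the time are fixed.

\begin{lemma}\label{lem:size}
Under Assumption~\ref{ass:law}, $E\|\G\|\le C\nu$. Moreover, $E\|\G\|\ge c\nu$ in each of the following cases: (i) $\Xi=\Xall$; (ii) $\Xi\supseteq\Xi_1$, $\Lambda_1(1;z)-\Lambda_1(1/2;z)\ge1/C_0$ for all $z$, and $P(\Delta=j,T\le1/2)\ge p_j/C_0$ for all $j\ge2$.
\end{lemma}

With independent standard normal multipliers $\gamma_i$, define the bootstrap process $\wh\G_\xi=n^{-1/2}\sum_i\gamma_i\{\wh\phi_\xi(O_i)-\wh F_\xi\}$. Let $\mathrm{BL}$ be the set of 1-Lipschitz maps from $\ell^\infty(\Xi)$ to $[0,1]$.

\begin{theorem}[Simultaneous asymptotic normality]\label{thm:gauss}
Suppose that Assumptions \ref{ass:law} and \ref{ass:fit} hold, $\kappa_n\to\infty$ and $\wh\epsilon^{\,2}=o_P(\rho_n)$. Then
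\begin{gather*}
\sup_{\ell\in\mathrm{BL}}\big|E\ell\{(\wh F-F)/\rho_n\}-E\ell(\G/\nu)\big|\to0,\\
\sup_{\ell\in\mathrm{BL}}\big|E\{\ell(\wh\G/\nu)\mid O_1,\ldots,O_n\}-E\ell(\G/\nu)\big|\xrightarrow{P}0.
\end{gather*}
\end{theorem}

For fixed $J$ and $P$, the first statement is weak convergence of $\sqrt n(\wh F-F)$, which is the conclusion of \citet{deng2026}. Because Theorem~\ref{thm:gauss} concerns the whole process, it also covers all decomposed effects jointly.

\subsection{The efficiency bound}

The classical efficiency bound concerns a fixed parameter under a fixed law. It leaves open whether shrinkage across a growing number of types could reduce the simultaneous error. Theorem~\ref{thm:eff} rules this out in the local minimax sense.

Let $H_n\to\infty$ arbitrarily slowly, with $H_n^2=o(\kappa_n)$. Let $\mathcal U_n$ consist of the laws $P'$ that have the same propensity score and censoring hazard as $P$ and satisfy
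\[
\Big|\frac{dP'_Z}{dP_Z}-1\Big|\le\frac{H_n}{\sqrt n},\qquad
|\lambda_j'-\lambda_j|\le\frac{H_n}{\sqrt{\max(np_j,\kappa_n)}}\,\lambda_j,\quad j\ge1.
\]
A loss is called bowl-shaped if its sublevel sets are convex and symmetric about zero.

\begin{theorem}[Simultaneous efficiency]\label{thm:eff}
Suppose that Assumption~\ref{ass:law} holds and $\kappa_n\to\infty$. Let $\ell_n:\ell^\infty(\Xi)\to[0,1]$ be bowl-shaped losses with uniformly bounded Lipschitz constants. Then
\[
\inf_{\wt F}\sup_{P'\in\mathcal U_n}E_{P'}\,\ell_n\big[\{\wt F-F(P')\}/\rho_n\big]\ \ge\ E\ell_n(\G/\nu)-o(1),
\]
where the infimum is over all estimators. If Assumption~\ref{ass:fit} and $\wh\epsilon^{\,2}=o_P(\rho_n)$ hold uniformly over $\mathcal U_n$, then $\wh F$ attains this bound up to $o(1)$.
\end{theorem}

The bound applies even when the propensity score and the censoring hazard are known. If $\nu\to\infty$ and $E\|\G\|\ge c\nu$, then $\|\G\|/E\|\G\|\to1$ in probability by Gaussian concentration. The largest error of $\wh F$ is then $\{1+o_P(1)\}E\|\G\|/\sqrt n$, and no estimator achieves a smaller multiple throughout $\mathcal U_n$.

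For $\alpha\in(0,1/2]$, let $q_n$ be the $(1-\alpha)$-quantile of $\|\G\|$ and $\wh q_n$ the conditional $(1-\alpha)$-quantile of $\|\wh\G\|$.

\begin{corollary}[Confidence bands]\label{cor:band}
Suppose that the conditions of Theorem~\ref{thm:gauss} hold and $E\|\G\|/\nu$ is bounded away from zero. Fix $\tau\in(0,1)$. Then $\wh q_n/q_n\to1$ in probability, and the band $\wh F\pm(1+\tau)\wh q_n/\sqrt n$ covers $F$ on all of $\Xi$ with probability at least $1-\alpha-o(1)$. No band of the form $\wt F\pm(1-\tau)q_n/\sqrt n$ has this coverage uniformly over $\mathcal U_n$.
\end{corollary}

\section{Extensions}\label{sec:ext}
\subsection{Arbitrary frequencies and the limits of estimation}

We now allow $J=\infty$ and drop the growth condition. Define
\[
r_n=\sum_{j}\min\{p_j,(p_j/n)^{1/2}\}.
\]
For the lower bound we adopt the structure-agnostic formulation of \citet{balakrishnan2023}, in which the fits are fixed and only their accuracy is known. Let $P^\circ$ be the law under which $A$, $M$ and $X$ are independent, $A$ is a fair coin, $M$ and $X$ are uniform on $[0,1]$, $\lambda_0=0$, and $\lambda_j=p_j$ for $j\ge1$. Take the nuisance functions of $P^\circ$ as the fits. Let $\mathcal P(\epsilon)$ be the set of laws that satisfy Assumption~\ref{ass:law} and under which these fits have error at most $\epsilon$ on $\Xall$.

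\begin{theorem}[Minimax rate]\label{thm:rate}
Let $2\le J\le\infty$.
\begin{enumerate}
\item[(i)] Under Assumptions \ref{ass:law} and \ref{ass:fit}, with $\Xi=\Xall$, we have $E\|\wh F-F\|\le C(r_n+\epsilon^2)$.
\item[(ii)] Suppose that $c_0\le p_1\le1-c_0$ for some $c_0>0$, and that $r_n\le\epsilon\le1$. Then, for a constant $c>0$ depending only on $c_0$,
\[
\inf_{\wt F}\sup_{P\in\mathcal P(\epsilon)}E_P\sup_{\xi\in\Xi_1}|\wt F_\xi-F_\xi(P)|\ge c(r_n+\epsilon^2).
\]
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} has three consequences. If $p_1=1/2$ and the other types are equally frequent, then $r_n\asymp\min\{1,(J/n)^{1/2}\}$, so $J=o(n)$ is necessary even for consistency. Since $r_n\le\rho_n$, an error of order $\rho_n$ is unattainable when $\epsilon^2/\rho_n\to\infty$, unless more is known about the nuisance functions. Finally, for a fixed infinite sequence $p$, $\sqrt n\,r_n$ increases to $\sum_j\sqrt{p_j}$. With quarter-rate fits, the full family therefore admits the root-$n$ rate exactly when this series converges.

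\subsection{Structured families of worlds}

Smaller families require no condition on the number of types or their frequencies.

\begin{theorem}\label{thm:vc}
Let $J\le\infty$, and let Assumptions \ref{ass:law}(i)--(ii) and \ref{ass:fit}(i) hold. Suppose that the sets $D$ and $B_1$ occurring in $\Xi$ belong to a class of Vapnik--Chervonenkis dimension $V_\Xi\in[1,\infty)$. Then $E\|\Pn\varphi\|\le C(V_\Xi/n)^{1/2}$ and
\[
E\|R\|\le C\Big[\epsilon^2+(V_\Xi/n)^{1/2}\big\{\epsilon^{1/2}+(V_\Xi/n)^{1/8}\big\}\Big].
\]
If $P$ and $\Xi$ are fixed and $\wh\epsilon=o_P(n^{-1/4})$, then $\sqrt n(\wh F-F)$ converges weakly to $\G$ in $\ell^\infty(\Xi)$.
\end{theorem}

For example, order the strains by neutralization sensitivity and let $D$ and $B_1$ be defined by thresholds. Then $V_\Xi\le2$, and the theorem covers every choice of threshold together with the type-by-type decomposition in that order. Taking $V_\Xi=J$ instead shows that the rate $(J/n)^{1/2}+\epsilon^2$ holds for the full family without Assumption~\ref{ass:law}(iii). Table~\ref{tab} summarizes the results.

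\begin{table}[tbh]
\centering\small
\caption{Conditions and conclusions for the cross-fitted estimator.}\label{tab}
\begin{tabularx}{\textwidth}{@{}lLLL@{}}
\toprule
 & \citet{deng2026}, Theorem 5 & Theorems \ref{thm:exp}--\ref{thm:eff} & Theorem \ref{thm:vc}\\
\midrule
Worlds & One & All $2^{J+1}$ & Families with bounded $V_\Xi$\\
Event types & Fixed $J$ & $\kappa_n\to\infty$; $J=o(n)$ for comparable frequencies & Any $J\le\infty$\\
Nuisance error & $o_P(n^{-1/4})$ & $o_P(\nu^{1/2}n^{-1/4})$ & $o_P(n^{-1/4})$\\
Estimation error & $n^{-1/2}$ & $\nu n^{-1/2}$, with the optimal constant & $n^{-1/2}$\\
\bottomrule
\end{tabularx}
\end{table}

\section{Discussion}

One set of fitted hazards supports efficient inference for every grouping and ordering of a mediation decomposition. The cost of this freedom is a factor of order $\sum_j\sqrt{p_j}$ in precision, and the cost is unavoidable. It disappears when the groupings are restricted in advance to a simple family.

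The results have several limitations. They concern estimation and do not weaken the assumptions needed to interpret $F_\xi$ causally. The exact constant relies on Assumption~\ref{ass:law}(iii), and we do not know the efficiency bound when covariates nearly determine the event type. When $\nu\to\infty$, our Gaussian approximation is accurate on the scale of the maximal error, but it does not resolve the smaller fluctuations of that maximum. The bands then have nearly optimal width but conservative coverage. Finally, computing $\wh q_n$ involves a maximum over exponentially many worlds, and we have not studied algorithms for it.

\section*{Supplementary material}
\appendix

Write $\G_n=\sqrt n(\Pn-P)$ and $\G_n^\gamma h=n^{-1/2}\sum_i\gamma_ih(O_i)$. Let $\G h$ denote the $P$-Brownian bridge, so that $\G_\xi=\G\phi_\xi$. Suprema refer to separable versions. We say that a class $\mathcal H$ has \emph{entropy $V$} if it is uniformly bounded by a constant $C$ and
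\[
\log N\{u,\mathcal H,L_2(Q)\}\le V/u
\]
for all $u>0$ and all probability measures $Q$, where $N$ denotes the covering number. We use the following standard facts.
\begin{enumerate}
\item[(F1)] For a class $\mathcal F$ with envelope $\overline f$,
\[
E\sup_{\mathcal F}|\G_nf|\le C\|\overline f\|_2\sup_Q\int_0^1\big[1+\log N\{u\|\overline f\|_{Q,2},\mathcal F,L_2(Q)\}\big]^{1/2}du.
\]
A class of sets of Vapnik--Chervonenkis dimension $V\ge1$ has $L_1(Q)$ covering numbers at most $(C/u)^{CV}$ for $u\le1$ \citep[Theorems 2.14.1 and 2.6.4]{vw1996}.
\item[(F2)] An $L$-Lipschitz function of a standard normal vector is sub-Gaussian about its mean with variance factor $L^2$. By Gaussian isoperimetry, its quantiles satisfy $q(v')-q(v)\le L\{\Phi^{-1}(v')-\Phi^{-1}(v)\}$ for $v<v'$ \citep{blm2013}.
\item[(F3)] Anderson's lemma: $E\ell(G+x)\ge E\ell(G)$ for a tight centered Gaussian element $G$, any fixed $x$ and any continuous bowl-shaped $\ell$ \citep[Lemma 3.11.4]{vw1996}.
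\item[(F4)] The Sudakov--Fernique inequality: of two centered Gaussian processes, the one whose increments all have larger variance has the larger expected supremum \citep{dudley2014}.
\end{enumerate}

\section{Proof of Theorem \ref{thm:exp}}

By Assumption~\ref{ass:law}(i), the law of $W$, the measures $P(A=a,W\in\cdot)$ and the measures $Q_{a_0}(dw)=f(m;a_0,x)\,dm\,dP(x)$ have mutual densities between $c$ and $C$. Their $L_2$ norms are therefore equivalent.

\begin{lemma}\label{lem:bias}
Under Assumptions \ref{ass:law}(i)--(ii) and \ref{ass:fit}(i), $|P\wh\phi_\xi-F_\xi|\le C\wh\epsilon_\xi^{\,2}$.
\end{lemma}

\begin{proof}
Drop the subscripts $\xi$, $\ba$ and $a_0$. For $s\le t$, put
\[
k_a(s,w)=\wh S(s,w)(\wh\lambda_{D\cap B_a}-\lambda_{D\cap B_a})(s;a,w)-\wh\mu(s,w)(\wh\lambda_{B_a}-\lambda_{B_a})(s;a,w).
\]
The function $s\mapsto(S/\wh S)\wh\mu-\mu$ vanishes at $t$ and has derivative $-(S/\wh S)(k_0+k_1)$. Hence
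\[
\wh\mu(0,w)-\mu(0,w)=\int_0^t(S/\wh S)(k_0+k_1)\,ds.
\]
We have $P(T\ge s\mid Z)=\omega/g$ and $\omega(a,w)P(A=a,W\in dw)=Q(dw)$. The fitted sum in \eqref{eq:eif} therefore has mean $-\sum_a\int\int_0^t(\wh g/g)(s,a,w)k_a\,ds\,dQ$. Also,
\[
P\wh b=\int\wh\mu(0,w)\,dQ(w)+E\{(\pi/\wh\pi-1)(\overline\eta-\wh\eta)\}.
\]
Combining these identities gives
\[
P\wh\phi-F=\sum_{a=0}^1\int\!\!\int_0^t\Big\{\frac{S}{\wh S}-\frac{\wh g}{g}(s,a,w)\Big\}k_a\,ds\,dQ+E\Big\{\Big(\frac{\pi}{\wh\pi}-1\Big)(\overline\eta-\wh\eta)\Big\}.
\]
Each of $\sup_s|S/\wh S-\wh g/g|$, $\int_0^t|k_a|\,ds$, $\pi/\wh\pi-1$ and $\overline\eta-\wh\eta$ has $L_2$ norm at most $C\wh\epsilon_\xi$. Cauchy--Schwarz completes the proof.
\end{proof}

Define the weight $\varpi(O)=1+I(\Delta\ne0)/(\nu\sqrt{p_\Delta})$ and the norm $\|h\|_\varpi^2=P(\varpi h^2)$. Since $P(\Delta=j\mid Z)\le C_0p_j$ and $\nu^2\le J$,
\begin{equation}\label{eq:w}
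E(\varpi\mid Z)\le C,\qquad E\varpi^2\le CJ/\nu^2.
\end{equation}
The next inequality allows each event type its own coefficient.

\begin{lemma}\label{lem:max}
Let $\mathcal H$ have entropy $V\ge\nu^2$, and suppose that $\|h\|_\varpi\le\delta$ for all $h\in\mathcal H$. Then
\[
E\sup_{h\in\mathcal H}\ \sup_{y\in[-1,1]^{J+1}}|\G_n^\gamma(y_\Delta h)|\le CV^{1/2}\Big\{\delta^{1/2}+\Big(\frac{VJ}{\nu^2n}\Big)^{1/8}\Big\}.
\]
The same bound holds for $\G_n$. For $\G$, it holds without the second term.
\end{lemma}

\begin{proof}
Condition on the data, and put $\|h\|_n^2=\Pn(\varpi h^2)$, $\overline\varpi=\Pn\varpi$ and $\wh\delta=\sup_{\mathcal H}\|h\|_n$. The supremum over $y$ is the seminorm $\Upsilon(h)=\sum_{j=0}^J|\G_n^\gamma\{I(\Delta=j)h\}|$. By Cauchy--Schwarz with weights $\nu\sqrt{p_j}$ for $j\ge1$,
\[
E_\gamma\Upsilon(h)\le\sum_{j=0}^J\big[\Pn\{I(\Delta=j)h^2\}\big]^{1/2}\le(1+\nu)\|h\|_n.
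\]
Moreover, $\Upsilon(h)$ is $\|h\|_n$-Lipschitz in $\gamma$. By (F2), any $L$ functions satisfy
\[
E_\gamma\max_{l\le L}\Upsilon(h_l)\le\{2\nu+(2\log L)^{1/2}\}\max_{l\le L}\|h_l\|_n.
\]
The class has $\|\cdot\|_n$-nets of radius $u$ and log-cardinality at most $V\overline\varpi^{1/2}/u$. Chaining from zero along the radii $2^{-k}\wh\delta$ gives
\[
E_\gamma\sup_{\mathcal H}\Upsilon\le C\sum_{k\ge1}2^{-k}\wh\delta\big\{\nu+(2^kV\overline\varpi^{1/2}/\wh\delta)^{1/2}\big\}\le CV^{1/2}\overline\varpi^{1/4}\wh\delta^{1/2},
\]
where we used $\wh\delta\le C\overline\varpi^{1/2}$. By H\"older's inequality, the expectation of the right side is at most $CV^{1/2}(E\wh\delta^2)^{1/4}$. Apply (F1) to $\{\varpi h^2\}$, with envelope $C\varpi$. Together with \eqref{eq:w}, this gives $E\wh\delta^2\le\delta^2+C\{VJ/(\nu^2n)\}^{1/2}$ and proves the first claim.

Gaussian symmetrization gives the bound for $\G_n$. For $\G$, hold $P$ fixed, let $n\to\infty$, and apply the central limit theorem and Fatou's lemma to finite subclasses.
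\end{proof}

To apply Lemma~\ref{lem:max}, write \eqref{eq:eif} as
\begin{equation}\label{eq:four}
\phi_\xi=b_\xi+\sum_{l=1}^4\sum_{j=1}^Jy_{lj}(\xi)\int h_{l\xi}\,d\wt N_j
=\beta_\xi+\sum_{l=1}^4y_{l\Delta}(\xi)\,I(\Delta\ne0)h_{l\xi}(T,Z).
\end{equation}
Here $y_{l0}=0$, and the four pairs $(y_{lj},h_{l\xi})$ are, for $a=0,1$,
\[
\big(I(j\in D\cap B_a),\ I(A=a,s\le t)g_{a_0}S_{\ba}\big),\qquad\big(I(j\in B_a),\ -I(A=a)g_{a_0}\mu_\xi\big).
\]
The function $\beta_\xi$ is $b_\xi$ minus the compensators $\sum_{l,j}y_{lj}\int_0^Th_{l\xi}\lambda_j\,ds$.

Let $B(\xi,\xi')$ be the set of types $j\ge1$ at which $(a_j,I(j\in D))$ differs between two indices, and put
\[
\mathrm{dist}(\xi,\xi')=|t-t'|+|a_0-a_0'|+\sum_{j\in B(\xi,\xi')}p_j.
\]
By Assumption~\ref{ass:law}, the maps sending $\xi$ to $g_{a_0}S_{\ba}$, $g_{a_0}\mu_\xi$, $b_\xi$ and $\beta_\xi$ are bounded and $C$-Lipschitz from this distance to the supremum norm.

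If the $p_j$ are sorted in decreasing order, then $\sqrt{p_L}\le\nu/L$, and so $\sum_{j>L}p_j\le\nu^2/L$. Specifying $a_0$, the first $\lceil\nu^2/u\rceil$ types and a grid point for $t$ thus gives a $2u$-net of log-cardinality at most $C\nu^2/u$, for $u\le1$. The indicators $I(T\le t)$ have $L_2(Q)$ covering numbers at most $C/u^2$. Hence $\{\beta_\xi\}$ and $\{I(\Delta\ne0)h_{l\xi}(T,Z)\}$ have entropy $C\nu^2$.

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Condition on the training half. Repeating the preceding argument with weights $p_j+\wh p_j$ shows that $\{\wh\beta_\xi-\beta_\xi\}$ and $\{I(\Delta\ne0)(\wh h_{l\xi}-h_{l\xi})(T,Z)\}$ have entropy $C\wh\nu^2$, where $\wh\nu=\sum_j(p_j+\wh p_j)^{1/2}$. Minkowski's inequality gives $E\wh\nu^2\le C\nu^2$.

These differences involve the hazards only through the five sums in the definition of $\wh\epsilon_\xi$. Each is bounded in absolute value by a function of $Z$ with $L_2$ norm at most $C\wh\epsilon_\xi$. By \eqref{eq:w}, its $\varpi$-norm is also at most $C\wh\epsilon_\xi$.

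The contribution of the evaluation half to $R$ consists of the bias in Lemma~\ref{lem:bias} and a centered average of $\wh\phi_\xi-\phi_\xi$. By \eqref{eq:four} and Lemma~\ref{lem:max}, its norm has conditional mean at most
\begin{equation}\label{eq:cond}
C\wh\epsilon^{\,2}+Cn^{-1/2}\wh\nu\big\{\wh\epsilon^{\,1/2}+(\wh\nu/\nu)^{1/4}(J/n)^{1/8}\big\},
\end{equation}
with $\wh\epsilon$ computed from this training half. Taking expectations and using Cauchy--Schwarz proves the first assertion. The conditional Markov inequality proves the second.
\end{proof}

\section{Proofs of Lemma \ref{lem:size} and Theorem \ref{thm:gauss}}

Given $Z$, the $\wt N_j$ are orthogonal martingales. The terms of \eqref{eq:eif} for different $j$ are therefore uncorrelated with each other and with any function of $Z$.

\begin{proof}[Proof of Lemma~\ref{lem:size}]
The upper bound follows from \eqref{eq:four} and Lemma~\ref{lem:max} with $\delta=C$.

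For (i), take $t=1$ and $\ba=(a,\ldots,a)$. Since $S_{\ba}(s)-\mu_\xi(s)\ge S_{\ba}(1)\ge c$, the variance of $\varphi_\xi$ for $D=\{k\}$ is at least $cP(A=a,\Delta=k)$. The process is additive in $D$, so its largest absolute value over $D$ is at least half the sum of its absolute values at singletons. Averaging over $a$ gives $E\|\G\|\ge c\nu$.

For (ii), take two indices in $\Xi_1$ with $a_0=a_1=0$. For both, $g_{a_0}\mu_\xi\ge c$ on $[0,1/2]$. If they differ in $a_j$, their integrands against $\wt N_j$ are supported on different arms. Hence $E(\G_\xi-\G_{\xi'})^2\ge c\sum_{j\ge2}p_jI(a_j\ne a_j')$. Comparison with the process $\sum_{j\ge2}a_j\sqrt{cp_j}\,\gamma_j$ through (F4) gives $E\|\G\|\ge c\sum_{j\ge2}\sqrt{p_j}$. The variance bound in (i) also gives $E\|\G\|\ge c\sqrt{p_1}$.
\end{proof}

The next lemma is the reduction described in the Introduction. Its low-rank argument is in the spirit of \citet{frieze1999}. From here on, block $j=0$ refers to the law of $Z$ rather than to censoring, and we set $p_0=1$. Then $\sum_{j=0}^J\sqrt{p_j}\le2\nu$.

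\begin{lemma}\label{lem:red}
For each $\delta\in(0,1)$, there are numbers $d$ and $C_\delta$, depending only on $\delta$ and $C_0$, with the following property. There exist $\mathbb R^d$-valued functions $e_0(z)$ and $e(s,z)$ bounded by $C_\delta$, and vectors $v_j(\xi)$ of length at most 2, such that
\[
\zeta_0=e_0(Z),\qquad\zeta_j=p_j^{-1/2}\int e\,d\wt N_j\quad(j\ge1),\qquad\varphi_\xi^\circ=\sum_{j=0}^J\sqrt{p_j}\,v_j(\xi)^\top\zeta_j
\]
satisfy $E\|\G(\varphi-\varphi^\circ)\|\le C\nu\delta^{1/2}$ and
\[
E\|\G_n(\varphi-\varphi^\circ)\|+E\|\G_n^\gamma(\varphi-\varphi^\circ)\|\le C\nu\{\delta^{1/2}+(J/n)^{1/8}\}.
\]
In addition, $E e_0=0$ and $E(e_0\mid A,X)$ does not depend on $A$.
\end{lemma}

\begin{proof}
Give $\mathbb R^J$ the norm $(\sum_{j\ge1}p_jx_j^2)^{1/2}$. Its unit ball contains the indicator of every set of types. The map $x\mapsto\sum_jx_j\Lambda_j$ into $L_2(ds\times P_Z)$ has squared Hilbert--Schmidt norm
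\[
\sum_{j=1}^Jp_j^{-1}\int_0^1E\Lambda_j^2(s;Z)\,ds\le C_0^2.
\]
Its $k$th singular value is therefore at most $C_0/\sqrt k$. Thus all the functions $\Lambda_B$ lie within $C_0/\sqrt k$ of a $k$-dimensional ball of radius $C_0$, and their covering numbers are bounded independently of $J$.

A difference $\Lambda_B-\Lambda_{B'}$ vanishes at zero and is $C_0$-Lipschitz in $s$. Hence
\[
\sup_s|\Lambda_B-\Lambda_{B'}|^3\le8C_0\int_0^1(\Lambda_B-\Lambda_{B'})^2ds.
\]
The covering numbers are consequently also bounded independently of $J$ in the norm $\|\sup_s|\cdot|\,\|_2$.

Next, partition $[0,1]$ into at most $C\delta^{-2}$ intervals $\mathcal I$, each of length at most $\delta$ and with $E\{\varpi I(\Delta\ne0,T\in\mathcal I)\}\le\delta^2$. This is possible because the latter measure has no atoms and has mass at most $C$.

We can now partition $\Xall$ into cells whose number is bounded in terms of $\delta$ and $C_0$. Within a cell, $a_0$ is constant, $t$ stays in one interval, and each of $\Lambda_{B_a}$ and $\Lambda_{D\cap B_a}$ varies by at most $\delta$ in the norm $\|\sup_s|\cdot|\,\|_2$. Choose a representative of each cell, and let $\xi'$ denote the representative of the cell containing $\xi$. Put
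\[
\varphi_\xi^\circ=b_{\xi'}-F_{\xi'}+\sum_{l=1}^4\sum_{j=1}^Jy_{lj}(\xi)\int h_{l\xi'}\,d\wt N_j.
\]
The integrands have been replaced, while the coefficients $y_{lj}(\xi)$ have been kept. Let $e$ list all the $h_{l\xi'}$, and let $e_0$ list all the $b_{\xi'}-F_{\xi'}$, padded with zeros. This gives the stated form. The last assertion follows from $E(b_\xi\mid A,X)=\eta_\xi(X)$.

The functions $\sup_s|S_{\ba}-S_{\ba'}|$ and, after integration by parts, $\sup_s|\mu_\xi-\mu_{\xi'}|$ have $L_2$ norm at most $C\delta$. Split $\varphi_\xi-\varphi_\xi^\circ$ into five terms as on the right of \eqref{eq:four}. By \eqref{eq:w} and the choice of intervals, each term has $\varpi$-norm at most $C\delta$. Treating $(\xi,\xi')$ as a free pair of indices shows that each of the five classes has entropy $C\nu^2$, with $C$ independent of $\delta$. Lemma~\ref{lem:max} now gives the bounds.
\end{proof}

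Below, $C_\delta$ may increase from line to line. The blocks of $\zeta=(\zeta_0,\ldots,\zeta_J)$ are centered and uncorrelated, and
\begin{equation}\label{eq:zeta}
|\zeta_0|\le C_\delta,\qquad|\zeta_j|\le C_\delta\{p_j^{-1/2}I(\Delta=j)+p_j^{1/2}\}\quad(j\ge1).
\end{equation}
Write $\Sigma=E\zeta\zeta^\top$, with diagonal blocks $\Sigma_j$.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
We first reduce both statements to statements about $\zeta$. By Theorem~\ref{thm:exp}, $(\wh F-F)/\rho_n=\G_n\varphi/\nu+o_P(1)$. Also,
\[
\wh\G-\G_n^\gamma\varphi=\G_n^\gamma(\wh\phi-\phi)-(\wh F-F)\G_n^\gamma1.
\]
The conditional expected norm of this difference is $o_P(\nu)$. This follows from the multiplier version of the argument for \eqref{eq:cond}, applied to each half, and from $\|\wh F-F\|=O_P(\rho_n)$. By Lemma~\ref{lem:red}, it remains to compare $\G_n\varphi^\circ$ and $\G_n^\gamma\varphi^\circ$ with $\G\varphi^\circ$ for fixed $\delta$.

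For $x=(x_0,\ldots,x_J)$, put $|x|_*=\nu^{-1}\sum_j\sqrt{p_j}|x_j|$. Given $\ell\in\mathrm{BL}$, the function
\[
f(x)=\ell\Big\{\nu^{-1}\sum_{j=0}^J\sqrt{p_j}\,v_j(\cdot)^\top x_j\Big\}
\]
is 2-Lipschitz for $|\cdot|_*$. Let $f_\sigma(x)=Ef(x+\sigma\chi)$, where $\chi$ is a standard normal vector. Then $|f_\sigma-f|\le4\sigma\sqrt d$. Placing one derivative on $f$ and the others on the normal density gives, for vectors $y,y'$ and symmetric matrices $B$,
\begin{equation}\label{eq:deriv}
|\nabla^3f_\sigma[y,y',y']|\le4\sigma^{-2}|y|_*|y'|^2,\qquad
|\mathrm{tr}(B\nabla^2f_\sigma)|\le2\sigma^{-1}E|B\chi|_*.
\end{equation}

We use the interpolation method of \citet{rollin2013} and \citet{cck2013}. Let $\Gamma\sim N(0,\Sigma)$ and a copy $\zeta'$ of $\zeta$ be independent of each other and of the data. Put $Y_u=\sqrt u\,\G_n\zeta+\sqrt{1-u}\,\Gamma$. Gaussian integration by parts yields
\[
\frac{d}{du}Ef_\sigma(Y_u)=\frac1{2\sqrt{un}}\sum_{i=1}^nE\nabla f_\sigma(Y_u)[\zeta(O_i)]-\frac1{2n}\sum_{i=1}^nE\nabla^2f_\sigma(Y_u)[\zeta',\zeta'].
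\]
Expand the $i$th term of each sum around $Y_u-(u/n)^{1/2}\zeta(O_i)$, which is independent of $O_i$. The gradient term has mean zero and the Hessian terms cancel. By \eqref{eq:zeta}, $|\zeta|_*\le C_\delta/\nu$ and $E|\zeta|^2\le C_\delta J$. Bounding the remainders with \eqref{eq:deriv} gives
\[
|Ef_\sigma(\G_n\zeta)-Ef_\sigma(\Gamma)|\le\frac{C_\delta J}{\sigma^2\nu\sqrt n}=\frac{C_\delta}{\sigma^2\kappa_n}.
\]

Given the data, $\G_n^\gamma\zeta$ is normal with covariance $\Sigma+B$, where $B=(\Pn-P)\zeta\zeta^\top$. Let $B^{(j)}$ be the $j$th block row of $B$, and let $|\cdot|_F$ be the Frobenius norm. Interpolating between the two normal laws and using \eqref{eq:deriv} gives
\[
|E_\gamma f_\sigma(\G_n^\gamma\zeta)-Ef_\sigma(\Gamma)|\le\frac1{\sigma\nu}\sum_{j=0}^J\sqrt{p_j}\,|B^{(j)}|_F.
\]
By \eqref{eq:zeta},
\[
E|B^{(j)}|_F^2\le n^{-1}E(|\zeta_j|^2|\zeta|^2)\le C_\delta n^{-1}(p_j^{-1}+p_jJ).
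\]
The bootstrap error bound therefore has mean at most $C_\delta/(\sigma\kappa_n)$. None of these bounds depends on $\ell$. Let $n\to\infty$, then $\sigma\to0$, and finally $\delta\to0$.
\end{proof}

\section{Proofs of Theorem \ref{thm:eff} and Corollary \ref{cor:band}}

Put $\iota_n=H_n/\sqrt{\kappa_n}$, which tends to zero. Because the total hazard is bounded, every $P'\in\mathcal U_n$ satisfies $dP'/dP=1+O(\iota_n)$ uniformly. For large $n$, every such $P'$ satisfies Assumption~\ref{ass:law} with constant $2C_0$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:eff}]
We apply the Bayesian argument behind the H\'ajek--Le Cam bound separately to each block. Fix $\delta$ and $K>0$, and take $e_0$, $e$ and $\zeta$ from Lemma~\ref{lem:red}. In Steps 1--3, implied constants may depend on $\delta$ and $K$.

\emph{Step 1: the prior.} Call a block $j$ frequent if $np_j\ge\kappa_n$. Block 0 is frequent. The infrequent blocks satisfy
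\begin{equation}\label{eq:light}
\sum_{j\text{ infrequent}}\sqrt{p_j}\le J(\kappa_n/n)^{1/2}=\nu/\sqrt{\kappa_n}=o(\nu).
\end{equation}
Let $\theta_0,\ldots,\theta_J$ be independent $N(0,K^2\mathrm{Id})$ vectors in $\mathbb R^d$. Put $\overline\theta_j=\theta_j$ if $j$ is frequent and $C_\delta|\theta_j|\le H_n$, and $\overline\theta_j=0$ otherwise. Define $P_\theta$ by keeping the censoring hazard and setting
\[
\frac{dP_{\theta,Z}}{dP_Z}=1+\frac{\overline\theta_0^\top e_0}{\sqrt n},\qquad
\lambda_{\theta,j}=\lambda_j\Big(1+\frac{\overline\theta_j^\top e}{\sqrt{np_j}}\Big),\quad j\ge1.
\]
The last assertion of Lemma~\ref{lem:red} shows that the propensity score is unchanged. Thus $P_\theta\in\mathcal U_n$.

\emph{Step 2: linearization.} Let $\epsilon_\theta=\sum_{j=0}^J(p_j/n)^{1/2}|\overline\theta_j|$. Then $\epsilon_\theta=O(H_n\rho_n)=o(1)$ and $E\epsilon_\theta^2=O(\rho_n^2)$. Regarded as fits under $P_\theta$, the nuisance functions of $P$ have error $O(\epsilon_\theta)$. Lemma~\ref{lem:bias} gives
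\[
F_\xi(P_\theta)-F_\xi(P)=P_\theta\varphi_\xi+O(\epsilon_\theta^2),
\]
uniformly in $\xi$.

Put $m_j(\xi)=E(\zeta_j\varphi_\xi)$, which is $O(\sqrt{p_j})$ uniformly in $\xi$. The mean of $b_\xi-F_\xi$ under $P_\theta$ is exactly $n^{-1/2}m_0(\xi)^\top\overline\theta_0$. The $j$th integral in \eqref{eq:eif}, with integrand $h$, has mean
\[
(np_j)^{-1/2}E_\theta\int_0^1I(T\ge s)\,h\,(\overline\theta_j^\top e)\,\lambda_j\,ds.
\]
The measures $P_\theta(T\ge s,Z\in\cdot)$ and $P(T\ge s,Z\in\cdot)$ have density ratio $1+O(\epsilon_\theta)$. Replacing $E_\theta$ by $E$ turns the last display into $n^{-1/2}m_j(\xi)^\top\overline\theta_j$, at a total cost over $j$ of $O(\epsilon_\theta^2)$. Finally, $\sum_j\sqrt{p_j}E|\theta_j-\overline\theta_j|=o(\nu)$, by \eqref{eq:light} and $H_n\to\infty$. Therefore
\begin{equation}\label{eq:lin}
E\Big\|\frac{F(P_\theta)-F(P)}{\rho_n}-\frac1\nu\sum_{j=0}^Jm_j^\top\theta_j\Big\|\to0.
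\end{equation}

\emph{Step 3: the posterior.} The likelihood is a product of one factor for $Z$ and one factor for each hazard. The $\theta_j$ are thus exactly independent given the data. Put $\Omega_j=(\Sigma_j+K^{-2}\mathrm{Id})^{-1}$. Let $\mathcal W_j$ be the 1-Wasserstein distance between $N(0,\Omega_j)$ and the posterior law of $\theta_j$, centered at its mean. For every $j$, we have $E\mathcal W_j^2\le4dK^2$. We claim that $E\mathcal W_j\to0$ uniformly over frequent blocks.

Take any sequence of frequent blocks $j=j_n$, and work under the joint law of $\theta$ and the data. For $j\ge1$, bounded $u$ and large $n$, the $j$th factor of the likelihood ratio has logarithm
\[
L_j(u)=\sum_{i:\Delta_i=j}\log\Big\{1+\frac{u^\top e(T_i,Z_i)}{\sqrt{np_j}}\Big\}-\frac1{\sqrt{np_j}}\sum_{i=1}^n\int_0^{T_i}u^\top e(s,Z_i)\lambda_j(s;Z_i)\,ds.
\]
Given $\theta$, the matrix $(np_j)^{-1}\sum_{i:\Delta_i=j}(ee^\top)(T_i,Z_i)$ has mean $\Sigma_j+O(\iota_n)$, and its entries have variance $O\{1/(np_j)\}$. The cubic remainder in the expansion of the logarithm is $O_P\{(np_j)^{-1/2}\}$. Hence, uniformly for bounded $u$,
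\[
L_j(u)=u^\top U_j-\tfrac12u^\top\Sigma_ju+o_P(1),\qquad U_j=n^{-1/2}\sum_i\zeta_j(O_i).
\]
Given $\theta$, the vector $U_j$ has mean $O(|\theta_j|)$ and bounded variance, so $U_j=O_P(1)$. The same statements hold for $L_0(u)=\sum_i\log\{1+u^\top e_0(Z_i)/\sqrt n\}$.

It follows that the posterior and $N(\Omega_jU_j,\Omega_j)$, each conditioned on a fixed ball, are at total variation distance $o_P(1)$. With high probability, both put little mass outside a large ball. For the normal law this follows from $U_j=O_P(1)$ and $\Omega_j\preceq K^2\mathrm{Id}$. For the posterior it holds because expected posterior mass equals prior mass. The unconditioned laws are thus also at total variation distance $o_P(1)$.

Both laws have second moments that are $O_P(1)$, so their Wasserstein distance is $o_P(1)$. Centering at most doubles this distance. The bound on $E\mathcal W_j^2$ gives uniform integrability and proves the claim. With \eqref{eq:light}, we obtain
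\begin{equation}\label{eq:post}
\sum_{j=0}^J\sqrt{p_j}\,E\mathcal W_j=o(\nu).
\end{equation}

\emph{Step 4: comparison with $\G$.} Given the data, couple each centered $\theta_j$ optimally with a vector $\theta_j^*\sim N(0,\Omega_j)$, independently over $j$. The process $\G^*=\sum_jm_j^\top\theta_j^*$ is then centered Gaussian and independent of the data. By \eqref{eq:lin} and \eqref{eq:post}, the normalized error of any estimator is a function of the data minus $\G^*/\nu$, up to a remainder of expected norm $o(1)$. This remainder does not depend on the estimator. By (F3), the Bayes risk is at least $E\ell_n(\G^*/\nu)-o(1)$.

It remains to replace $\G^*$ by $\G$. The vectors $\Gamma_j=\G\zeta_j$ are independent $N(0,\Sigma_j)$. Let $\mathcal S$ be generated by the vectors $\Gamma_j+\chi_j/K$, where the $\chi_j$ are further independent standard normal vectors. The process $E(\G\mid\mathcal S)$ has covariance $\sum_jm_j(\xi)^\top\Omega_jm_j(\xi')$, so it has the law of $\G^*$. Since $E|\Gamma_j-E(\Gamma_j\mid\mathcal S)|^2\le d/K^2$, Jensen's inequality and Lemma~\ref{lem:red} give
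\[
E\|\G-E(\G\mid\mathcal S)\|\le2E\|\G(\varphi-\varphi^\circ)\|+2\sum_{j=0}^J\sqrt{p_j}\,\frac{\sqrt d}{K}\le C\nu\Big(\delta^{1/2}+\frac{\sqrt d}{K}\Big).
\]
The maximum risk is at least the Bayes risk. Let $n\to\infty$, then $K\to\infty$, and finally $\delta\to0$.
\end{proof}

\begin{proof}[Proof of attainment in Theorem~\ref{thm:eff}]
Take any sequence $P'\in\mathcal U_n$, with Brownian bridge $\G'$ and uncentered influence function $\phi'$. By Theorem~\ref{thm:gauss}, the risk of $\wh F$ is $E\ell_n(\G'\phi'/\nu)+o(1)$.

Regarded as fits under $P'$, the nuisance functions of $P$ have error $O(H_n\rho_n)=o(1)$. As in the proof of Theorem~\ref{thm:exp}, Lemma~\ref{lem:max} gives $E\|\G'(\phi'-\phi)\|=o(\nu)$.

Since $dP'/dP\le1+C\iota_n$, the variance of any function under $P'$ is at most $1+C\iota_n$ times its variance under $P$. Thus $(1+C\iota_n)^{1/2}\G\phi$ is distributed as $\G'\phi$ plus an independent centered Gaussian process. By (F3) and Lemma~\ref{lem:size},
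\[
E\ell_n(\G'\phi/\nu)\le E\ell_n\{(1+C\iota_n)^{1/2}\G/\nu\}=E\ell_n(\G/\nu)+o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:band}]
Let $\sigma^2=\sup_{\xi\in\Xi}E\varphi_\xi^2$, which is at most $C$. The median of $\|\G\|$ is at least $c\sigma$, and by (F2) it is within $C\sigma$ of the mean. Hence $q_n\ge cE\|\G\|$, so $q_n/\nu$ is bounded away from zero.

By (F2), the quantile functions of $\|\G\|/\nu$ are equicontinuous near $1-\alpha$. Theorem~\ref{thm:gauss} therefore gives $\wh q_n-q_n=o_P(\nu)$. It also gives
\[
P\{\sqrt n\|\wh F-F\|\le(1+\tau/2)q_n\}\ge1-\alpha-o(1),
\]
which proves the coverage statement.

For the converse, let $\ell_n(x)$ increase linearly from 0 at $\|x\|=(1-\tau)q_n/\nu$ to 1 at $\|x\|=(1-\tau/2)q_n/\nu$, and be constant on either side. By Theorem~\ref{thm:eff}, the largest noncoverage probability is at least $P\{\|\G\|\ge(1-\tau/2)q_n\}-o(1)$. By equicontinuity of the quantile functions, this Gaussian probability exceeds $\alpha$ by a fixed positive amount.
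\end{proof}

\section{Proofs of Theorems \ref{thm:rate} and \ref{thm:vc}}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(i)]
Let $B=\{j:np_j<1\}$, so that $\sum_{j\in B}p_j\le r_n$. Merge these types into one. The merged problem has at most $n+1$ types and satisfies the same assumptions. Its value of $\rho_n$ is at most $r_n+n^{-1/2}$, and this is at most $2r_n$ because each summand of $r_n$ is at least $p_j/\sqrt n$. Theorem~\ref{thm:exp}, together with Lemma~\ref{lem:max} for the linear term, gives the stated bound over indices that are constant on $B$.

Any index $\xi$ becomes such an index $\xi'$ after a change on $B$ alone. Moreover,
\[
|F_\xi-F_{\xi'}|\le C\sum_{j\in B}p_j,\qquad|\wh\phi_\xi-\wh\phi_{\xi'}|\le C\Big\{I(\Delta\in B)+\sum_{j\in B}\wh p_j\Big\}.
\]
Both bounds are free of $\xi$ and have mean at most $Cr_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}(ii)]
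We first obtain the term $r_n$ by Assouad's method. Put $\delta_j=\frac14\min\{1,(np_j)^{-1/2}\}$. Modify $P^\circ$ by setting the hazards in arm 1 to $p_j(1+\sigma_j\delta_j)$ for $j\ge2$, with signs $\sigma_j=\pm1$. If $J=\infty$, modify only a finite set of types that carries half of $\sum_{j\ge2}p_j\delta_j$, and restrict the sums below to that set. These laws belong to $\mathcal P(\epsilon)$. For $\xi\in\Xi_1$ with $a_1=0$,
\[
F_\xi=p_1\Psi\Big(1+\sum_{j\in B_1}\sigma_jp_j\delta_j\Big),\qquad\Psi(x)=\int_0^1e^{-xs}\,ds,
\]
and $|\Psi'|\ge e^{-5/4}/2$ on $[3/4,5/4]$.

Given two sign vectors, take $B_1$ to be either $\{j:\sigma_j>\sigma_j'\}$ or $\{j:\sigma_j<\sigma_j'\}$. This shows that the two values of $F$ are at distance at least $c\sum_jp_j\delta_jI(\sigma_j\ne\sigma_j')$ on $\Xi_1$.

Changing one sign gives laws of the sample whose Kullback--Leibler divergence is at most
\[
\frac n2\cdot\frac{(2p_j\delta_j)^2}{3p_j/4}\le\frac16.
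\]
Their total variation distance is thus below $1/2$. Under independent uniform signs, any guess of $\sigma_j$ is wrong with probability at least $1/4$. Project an estimator onto the nearest value of $F$ in this finite family, which at most doubles its error. Its risk is then at least $c\sum_{j\ge2}p_j\delta_j$. This is at least $cr_n$, because the types $j\ge2$ contribute at least $c_0/\sqrt n$ to $r_n$ and type 1 contributes at most $1/\sqrt n$.

For the term $\epsilon^2$ we use a random-sign mixture, as in \citet{balakrishnan2023}. Divide $[0,1]$ into $L$ equal intervals. Let $\sigma(x)$ take opposite signs on the two halves of each interval, with orientations chosen by independent fair coins. With $y=\epsilon/8$, define
\[
\frac{dP_\sigma}{dP^\circ}=1+y\sigma(X)\Big[A\{I(\Delta=1)-p_1T\}+(1-A)\{I(\Delta\ge2)-(1-p_1)T\}\Big].
\]
The bracket has conditional mean zero given $Z$, so the law of $Z$ is unchanged. In arm 1, the type-1 hazard is multiplied by $1+y\sigma/(1-y\sigma p_1s)$. In arm 0, the hazards of types $j\ge2$ are multiplied by $1+y\sigma/\{1-y\sigma(1-p_1)s\}$. No other hazard changes, and hence $P_\sigma\in\mathcal P(\epsilon)$.

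For $\xi\in\Xi_1$ with $B_1=\{1\}$,
\begin{align*}
F_\xi(P_\sigma)&=E\int_0^1p_1e^{-s}\{1+y\sigma(X)(1-p_1s)\}\{1-y\sigma(X)(1-p_1)s\}\,ds\\
&=F_\xi(P^\circ)-y^2p_1(1-p_1)\int_0^1s(1-p_1s)e^{-s}\,ds.
\end{align*}
The gap is at least $c\epsilon^2$ for every $\sigma$. On the event that no two $X_i$ share an interval, the mixture of the laws $P_\sigma^n$ agrees with $(P^\circ)^n$. Their total variation distance is therefore at most $n^2/L$. For $L\ge2n^2$, any test between them has error probabilities summing to at least $1/2$. The minimax risk is consequently at least $c\epsilon^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vc}]
Condition on the training half. For two indices with the same $a_0$ and with $t\le t'$, put $B=B(\xi,\xi')$. By \eqref{eq:four}, both $|\phi_\xi-\phi_{\xi'}|$ and $|\wh\phi_\xi-\wh\phi_{\xi'}|$ are at most
\[
C\Big\{t'-t+I(t<T\le t')+I(\Delta\in B)+\sum_{a=0}^1(\Lambda_B+\wh\Lambda_B)(1;a,W)\Big\}.
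\]
This expression is bounded, so its square is at most a constant multiple of itself. Under any probability measure $Q$, the mean of the last two terms is a measure of $B$ with total mass at most $C$. By (F1), the classes $\{\phi_\xi\}$ and $\{\wh\phi_\xi-\phi_\xi\}$ have $L_2(Q)$ covering numbers at most $(C/u)^{CV_\Xi}$. In particular, they have entropy $CV_\Xi$, and (F1) gives the bound on $E\|\Pn\varphi\|$.

As before, $\|\wh\phi_\xi-\phi_\xi\|_2\le C\wh\epsilon_\xi$. Apply Lemma~\ref{lem:max} with the label $\Delta$ replaced by $I(\Delta\ne0)$, so that $J=\nu=1$ and $\varpi\le2$. This requires no condition on the frequencies. Adding Lemma~\ref{lem:bias} and taking expectations gives the bound on $E\|R\|$.

For fixed $P$ and $\Xi$, the conditional bound gives $\|R\|=o_P(n^{-1/2})$ when $\wh\epsilon=o_P(n^{-1/4})$. The class $\{\phi_\xi\}$ is bounded and has a finite uniform entropy integral, so it is Donsker \citep[Theorem 2.5.2]{vw1996}. Weak convergence follows.
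\end{proof}

\end{document}
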